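# The Size of Self-Enforcing Risk-Sharing Groups under Small Brownian Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many people can share risk when both individuals and subgroups are free to leave. Identical agents face independent permanent Brownian shocks, either to income (with exponential utility) or to marginal utility (with smooth concave utility that is bounded above). A group is stable if it has a contract that no stable subgroup ever wants to abandon. We prove that, when shocks are sufficiently small relative to discounting, pairs are stable, groups of three to six are not, at least one size from seven to ten is stable, and no group of twenty or more is stable. These numbers do not depend on preferences. If deviating subgroups need only deter individual default, then for small shocks no group larger than a pair survives. The proofs use duality to reduce the dynamic contracting problem to a scalar equation involving the core of a cooperative game.

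*JEL Classification:* C61, C71, D86, O12

*Keywords:* limited commitment, risk sharing, group formation, core, duality, singular control

## 1 Introduction

Tests of informal insurance usually take the village as the unit that shares risk (Townsend (1994), Ligon, Thomas, and Worrall (2002)). Yet households appear to insure each other in much smaller circles (Fafchamps and Lund (2003)). Individual default cannot explain this, since a large group can always imitate several small ones. Genicot and Ray (2003) supplied an explanation: members may leave together and go on insuring one another. They showed that this threat bounds the size of stable groups.

How large, then, are the stable groups? The question is hard because contracts depend on histories, the state has one dimension per member, and the constraints on each group depend on the solutions for all smaller groups. To our knowledge, the existing quantitative answers are numerical and specific to the chosen parameters.

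We give an analytical answer in continuous time. Our starting point is Miao and Zhang (2015), who find in Brownian examples that two agents can share some risk however impatient they are. In a standard discrete-time model, small risks lead to autarky. In continuous time every group has something to share, so groups of different sizes can be compared as risk vanishes. We make this comparison in a many-agent counterpart of their Example III, with identical agents and independent shocks. Contracts may depend on the whole history, use public lotteries, and discard goods.

Our main result is that, for all sufficiently small shocks, the stable sizes are as follows.

| Size | 1, 2 | 3 to 6 | 7 to 10 | 20 or more |
|---|---|---|---|---|
| Stable? | yes | no | at least one | no |

The same table holds for every utility function in our class. We also show that credibility is what allows any group beyond a pair to exist. If a deviating subgroup need not itself be immune to subgroup deviations, then for small shocks every group of three or more breaks up.

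The argument has three steps. First, we show that continuation gains are of fourth order in volatility and are reshuffled rapidly among the members. The flow of insurance that a group can produce depends only on the set $K$ within which these gains may move. We call this flow $G(K)$ and characterize it by a dual control problem. Second, we show that the subgroup constraints become linear in the limit, so that $K$ is the core of a game with transferable utility. A Brunn–Minkowski inequality for $G$ then implies that, in the limit, a stable group retains at least four ninths of the gain it would have if only individuals could leave. Third, we bound $G$ from above by moments of polytopes and from below by a Brownian motion on a sphere.

Two limitations should be stated at the outset. We do not compute how small the shocks must be, and for shocks of arbitrary size we prove only that pairs gain and that finitely many sizes are stable. We also do not determine exactly which sizes from 7 to 19 are stable.

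**Related Literature** Our stability concept is that of Genicot and Ray (2003). In discrete time with IID incomes, they prove that stable groups have bounded size. Proposition 2 adapts their idea to permanent shocks, and Theorem 4 supplies explicit sizes. Bold (2009) characterizes efficient coalition-proof contracts. Bold and Broer (2021) evaluate such a model quantitatively and find groups much smaller than villages. Cole, Krueger, Mailath, and Park (2024) study coalitional deviations with a continuum of agents, and Armstrong (2026) studies a large-population limit with financial markets. Our stronger stability concept is related to the recursive core of Becker and Chakrabarti (1995).

The participation constraints follow Kocherlakota (1996). Lemma 1 is a version of the integration-by-parts argument of Miao and Zhang (2015), which builds on the cumulative multipliers of Marcet and Marimon (2019). Ergodic singular control problems with a two-thirds power law also arise in portfolio choice with small transaction costs (Possamaï, Soner, and Touzi (2015)) and in optimal tracking (Cai, Rosenbaum, and Tankov (2017)). There the cost of control is given. Here it is determined by the value of the relationship and by the stability of smaller groups.

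## 2 Individual Deviations

There are $n$ agents and an $n$-dimensional standard Brownian motion $B$ on a filtered probability space satisfying the usual conditions. The filtration may carry public lotteries, and we regard the space as part of the contract. A *contract* is a progressively measurable process $D$ of net transfers with $\sum_i D^i_t\le 0$.

In the leading case, agent $i$ has income $Y^i_t=Y^i_0+\mu t-\sigma B^i_t$, utility $-e^{-\gamma c}$, and discount rate $\rho$. Autarky has finite value when $\delta\equiv\rho+\gamma\mu-\gamma^2\sigma^2/2>0$. Measure goods in units of $1/\gamma$ and time in units of $1/\delta$, and set $\varepsilon=\gamma\sigma/\sqrt\delta$. The agent's continuation gain over autarky, as a fraction of the absolute autarky value, is then

$$q^i_t=E_t\int_t^\infty e^{-(s-t)}\frac{L^i_s}{L^i_t}\,\varphi(D^i_s)\,ds,\qquad L^i_t=e^{\varepsilon B^i_t-\varepsilon^2t/2},\tag{1}$$

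where $\varphi(d)=1-e^{-d}$. We take (1) as the primitive and allow a general $\varphi$.

**Assumption 1** *The function $\varphi:\mathbb R\to[-\infty,\infty)$ is concave, nondecreasing, bounded above, and twice continuously differentiable near zero, with $\varphi(0)=0$, $\varphi'(0)=1$, and $\varphi''(0)=-1$. Its dual function $\psi(x)=\sup_d\{e^x\varphi(d)-d\}$ is at most a constant times $e^{|x|}$.*

This also covers agents with a constant positive endowment, nonnegative consumption, and flow utility $L^i_tu(c)$, for any smooth $u$ that is bounded above with $u'>0>u''$. The values of the derivatives are normalizations. We maintain Assumption 1 throughout. It implies

$$\psi(x)=x^2/2+o(x^2)\ \text{ as }x\to0,\qquad 0\le\psi(x)\le Cx^2e^{|x|}.\tag{2}$$

Write $\bar q$ for the mean of the coordinates of $q$, $\bar q_A$ for their mean over a subgroup $A$, and $\mathbf 1$ for the vector of ones. A contract is *sustainable* if $q_t\ge0$ almost surely for each $t$. Let $s^0_n(\varepsilon)$ be the supremum of $E\bar q_0$ over sustainable contracts.

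### 2.1 Heuristic Derivation of the Limit Problem

The reasoning in this paragraph serves only as motivation. By (1),

$$dq^i_t=\big(q^i_t-\varphi(D^i_t)\big)dt-\varepsilon\,d\langle q^i,B^i\rangle_t+d(\text{martingale}).$$

In a steady state, the total gain therefore equals the insurance flow $\varepsilon\sum_i d\langle q^i,B^i\rangle/dt$ less the distortion $|D|^2/2$. Insurance makes $q$ volatile, and transfers must push it back before a constraint is violated. These forces balance when $q$ is of order $\varepsilon^4$, $D$ is of order $\varepsilon^2$, and time is measured in units of $\varepsilon^2$. On that scale discounting disappears and the total gain is constant.

For $n\ge2$, let $H=\{x\in\mathbb R^n:\sum_ix_i=0\}$ and let $P$ be the orthogonal projection onto $H$. Let $K\subset H$ be nonempty, compact, and convex, with support function $h_K(x)=\max_{w\in K}x\cdot w$. A *plan* on $[0,T]$ consists of a square-integrable progressive process $D$ in $H$ and a process $w$ in $K$ such that $w_t+\int_0^tD_sds$ is a martingale. In the next two problems the filtration is generated by $B$.

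**Primal problem (small-risk limit):**

$$V_T(K)=\sup_{(D,w)}E\left[\int_0^T\Big(B_t\cdot D_t-\tfrac12|D_t|^2\Big)dt+B_T\cdot w_T\right].\tag{3}$$

The two terms involving $B$ have expected sum $E\sum_i\langle w^i,B^i\rangle_T$. We define the long-run flow

$$G(K)=\liminf_{T\to\infty}V_T(K)/T.$$

**Dual problem (small-risk limit):**

$$\inf_aE\left[\int_0^T\Big(\tfrac12|x_t|^2+h_K(-a_t)\Big)dt+h_K(x_T)\right],\qquad x_t=PB_t+\int_0^ta_sds,\tag{4}$$

where $a$ ranges over bounded progressive processes in $H$. One may read $x$ as the vector of log weighted marginal utilities at autarky, and $a$ as the adjustment of the Pareto weights.

### 2.2 Duality

**Theorem 1** *(strong duality) The value of (4) is $V_T(K)$.*

Each plan thus bounds $G$ from below, and each dual control bounds it from above. A useful control keeps $x$ uniformly distributed on a convex polytope $\Omega\subset H$ of full dimension. With $\nu$ the outward unit normal, set

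$$I(\Omega)=\frac1{|\Omega|}\int_\Omega|x|^2dx,\qquad J(\Omega,K)=\frac1{|\Omega|}\int_{\partial\Omega}h_K(\nu).$$

The divergence theorem gives $J(\Omega,K)\ge0$ and $J(\Omega,\Omega)=n-1$.

**Proposition 1** *(i) $G$ is nonnegative, increasing, and translation invariant. Moreover, $G(\lambda K)=\lambda^{2/3}G(K)$ for $\lambda\ge0$, and*

$$G(K+K')^{3/2}\ge G(K)^{3/2}+G(K')^{3/2}.\tag{5}$$

*(ii) For every $\Omega$,*

$$G(K)^3\le\tfrac{27}{32}\,I(\Omega)\,J(\Omega,K)^2.\tag{6}$$

### 2.3 The Gains from Risk Sharing

Individual participation confines the gains to a simplex. Define

$$\Delta_n=\{y\in H:y_i\ge-1/n\text{ for all }i\},\qquad g_n=\frac{G(\Delta_n)^3}{n},$$

$$F(n)=\frac{(n-1)^3}{n^2(n+1)},\qquad m_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n+1)/2)}.$$

**Theorem 2** *(individual deviations) For each $n\ge2$, $s^0_n(\varepsilon)/\varepsilon^4\to g_n$ as $\varepsilon\to0$, and*

$$\frac{27}{16}\,\frac{n^2m_n^4(n-1)^3(n+2)}{(n+1)^4}\le g_n\le\frac{27}{32}F(n).\tag{7}$$

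*In addition,*

$$g_2=\tfrac9{128},\quad g_3>0.148,\quad g_7>0.37,\quad g_8>0.40,\quad g_9>0.43,\quad g_{10}>0.48.\tag{8}$$

Returns to size are strong. For small shocks, a member of a group of ten gains more than six times as much as a member of a pair. This is the force that subgroup deviations must overcome.

## 3 Group Deviations

A subgroup that leaves can write a new contract. By (1), the gains available to it do not depend on the date or on past shocks. We can therefore define stability by recursion on the size alone.

**Definition 1** *Suppose that the sets $W_k\subset\mathbb R^k$ have been defined for $k<n$. A vector $q\in\mathbb R^n$ is* blocked *if there are a nonempty proper subgroup $A$ and a vector $v\in W_{|A|}$ with $v_i>q_i$ for all $i\in A$. A sustainable contract is* stable *if, for each $t$, $q_t$ is almost surely unblocked. The set $W_n$ consists of the nonrandom initial vectors $q_0$ of stable contracts. The size $n$ is* stable *if a stable contract exists.*

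In particular $W_1=\{0\}$, and for a pair stability is the same as sustainability. For a stable size $n$, let $s_n(\varepsilon)$ be the supremum of $E\bar q_0$ over stable contracts.

**Proposition 2** *For every $\varepsilon>0$, we have $s_2(\varepsilon)>0$, and only finitely many sizes are stable.*

### 3.1 Reduction to a Scalar Equation

By Theorem 2 and a diagonal argument, any sequence $\varepsilon\to0$ has a subsequence with two properties. First, each size is either eventually stable or eventually unstable. Second, $s_n(\varepsilon)/\varepsilon^4$ has a finite limit $s_n$ for each $n$ in the set $\mathcal S$ of eventually stable sizes. Fix such a subsequence. Then $s_1=0$ and $s_2=9/128$. Define

$$K_n(s)=\{y\in H:\ s+\bar y_A\ge s_{|A|}\ \text{ whenever }|A|\in\mathcal S\text{ and }|A|<n\}.$$

This is the centered core of a game in which the whole group is worth $ns$ and a stable subgroup of size $k$ is worth $ks_k$. It is nonempty exactly when $s\ge\underline s_n\equiv\max\{s_k:k\in\mathcal S,\ k<n\}$.

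**Theorem 3** *(reduction) Fix a subsequence as above, and let $n\ge2$.*

*(i) If $G(K_n(s))>ns$ for some $s\ge\underline s_n$, then $n\in\mathcal S$ and $s_n>s$.*

*(ii) If $n\in\mathcal S$, then $s_n>\underline s_n$, and $s_n$ is the largest solution of*

$$G(K_n(s))=ns.\tag{9}$$

*(iii) If $n\in\mathcal S$, then $s_n\ge\frac49g_n$.*

Equation (9) says that the core generated by a given surplus must leave enough room for insurance to produce that surplus. A nonempty core is not enough. Part (iii) shows that gains do not fade gradually as subgroups grow stronger: a group either keeps a large part of its potential or has no stable contract at all.

### 3.2 Stable Sizes

**Theorem 4** *(stable sizes) There is an $\varepsilon_0>0$, depending only on $\varphi$, such that for all $0<\varepsilon<\varepsilon_0$:*

*(i) the sizes 1 and 2 are stable;*

*(ii) the sizes 3, 4, 5, and 6 are not stable;*

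*(iii) at least one of the sizes 7, 8, 9, and 10 is stable;*

*(iv) no size $n\ge20$ is stable.*

Note that a single $\varepsilon_0$ serves for all $n$ in part (iv).

Definition 1 disregards deviations that would themselves fall apart. To see how much this matters, call a sustainable contract *strongly stable* if it is unblocked at each date even when $W_k$ is replaced by the set of nonrandom initial vectors of all sustainable contracts for $k$ agents.

**Theorem 5** *(strong stability) For all sufficiently small $\varepsilon$, a strongly stable contract exists if and only if $n\le2$.*

### 3.3 Why Are Stable Groups Small?

A simplified calculation conveys the idea. Suppose that the threat of deviation imposed a common floor $c$ on each member's scaled gain. Equation (9) would become

$$s^3=g_n(s-c)^2.$$

This has a solution $s>c$ only if $c\le4g_n/27$, and its largest solution is then at least $3c$. By (7), no group of any size can support a floor of $1/8$.

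Pairs create a floor of about $9/128$. This is too high for groups of three to six, but not for a group of ten. The first group to clear the floor gives its members about three times as much, or $27/128$, which exceeds $1/8$. It therefore destabilizes all much larger groups. The actual proof is more delicate because deviations constrain subgroup averages. The simplification is poor when the subgroup is a large part of the group, which is why we exclude only sizes from twenty upward.

## 4 Conclusion

For identical agents with small independent Brownian shocks, we have reduced coalition-proof risk sharing to a scalar equation and derived bounds on group size that do not depend on preferences. Apart from individuals and pairs, stable groups have between seven and nineteen members, and some stable size lies between seven and ten. Identifying the remaining sizes requires sharper estimates of $G$ on finitely many families of polytopes. Whether a uniform bound holds for large shocks or heterogeneous agents is open.

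# Appendices

## A Proofs

We begin with two lemmas that hold for every $\varepsilon$. Put $\kappa=1+\varepsilon^2/2$.

**Lemma 1** *Take a sustainable contract. Let $x_t=x_0+\varepsilon B_t+\int_0^ta_sds$, where $a$ is bounded and progressive, $x_0$ is $\mathcal F_0$-measurable, and $Ee^{x_0^i}<\infty$. For every $\ell>0$ and every real measurable process $z$,*

$$E\sum_i\left[e^{x^i_0}q^i_0+\int_0^\ell e^{x^i_t}(\kappa+a^i_t)q^i_t\,dt\right]\le E\sum_i\left[e^{x^i_\ell}q^i_\ell+\int_0^\ell e^{z_t}\psi(x^i_t-z_t)\,dt\right].\tag{A.1}$$

**Proof:** Since $q_0\ge0$ and $\varphi$ is bounded above, $E\int_0^\infty e^{-t}L^i_t|\varphi(D^i_t)|dt<\infty$. Hence

$$e^{-t}L^i_tq^i_t+\int_0^te^{-s}L^i_s\varphi(D^i_s)ds$$

is a martingale. Let $X^i_t=\exp\big(x^i_0+\int_0^t(\kappa+a^i_s)ds\big)$, so that $X^i_te^{-t}L^i_t=e^{x^i_t}$. Integrating by parts against $X^i$ gives (A.1) with equality, except that the last integrand is $e^{x^i_t}\varphi(D^i_t)$. Now use $e^x\varphi(d)\le e^z(\psi(x-z)+d)$ and $\sum_iD^i_t\le0$. Q.E.D.

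One special case will be used twice. For $\alpha>0$ and $\beta>\varepsilon^2$, let $a(x)=\alpha$ when $x\le0$ and $a(x)=-\beta$ otherwise. The equation $dx^i=a(x^i)dt+\varepsilon dB^i$ has a unique strong solution because its drift is bounded and measurable (Zvonkin (1974)). Its invariant law is that of

$$x=\tfrac12\varepsilon^2(\chi_1/\beta-\chi_2/\alpha),$$

where $\chi_1$ and $\chi_2$ are independent standard exponentials. Start each $x^i$ from this law, independently of the contract. Let $c(x)=e^x(\kappa+a(x))$. Integrating by parts against the invariant density gives $Ec(x)=Ee^x$. Since $q$ is bounded, (A.1) yields, for any constant $z$,

$$\limsup_{\ell\to\infty}\frac1\ell\,E\int_0^\ell\frac1n\sum_ic(x^i_t)q^i_t\,dt\le e^zE\psi(x-z).\tag{A.2}$$

Call a class of sustainable contracts *closed* if it contains the continuation of each member from any date $t$, conditional on any $\mathcal F_t$-event of positive probability. The sustainable, stable, and strongly stable contracts each form a closed class.

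**Lemma 2** *(i) In a closed class, $\bar q_t$ is almost surely at most the supremum of $E\bar q_0$ over the class.*

*(ii) If $k\ge2$ is stable and $s_j(\varepsilon)<p<s_k(\varepsilon)$ for all stable $j<k$, then $p\mathbf 1\in W_k$.*

**Proof:** For (i), condition on the event where the bound fails. For (ii), take a stable contract with $E\bar q_0=p'>p$ and assign its roles by a uniform lottery. Precede it by autarky for a time $\log(p'/p)$, driven by independent shocks. The lottery and the contract's initial information are revealed at the end of this wait. During the wait $q_t=pe^t\mathbf 1$. This vector is unblocked because every element of $W_j$ has mean at most $s_j(\varepsilon)$. Q.E.D.

**Proof of Theorem 1:** Consider a plan in any filtration for which $B$ is a Brownian motion. Let $x_t=x_0+PB_t+\int_0^ta_sds$, where $x_0$ and $a$ are adapted, square integrable, and $H$-valued. Integrating $(x-PB)\cdot w$ by parts shows that the objective in (3) equals

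$$E\left[\int_0^T\Big(x_t\cdot D_t-\tfrac12|D_t|^2-a_t\cdot w_t\Big)dt+x_T\cdot w_T-x_0\cdot w_0\right].\tag{A.3}$$

It is therefore at most

$$E\left[\int_0^T\Big(\tfrac12|x_t|^2+h_K(-a_t)\Big)dt+h_K(x_T)+h_K(-x_0)\right].\tag{A.4}$$

Taking $x_0=0$ proves weak duality.

For the converse, work in the Brownian filtration. Let $u=(D,\zeta)$, where $D$ is as in a plan and $\zeta$ is a $K$-valued $\mathcal F_T$-measurable variable. Set $w_t=E_t[\zeta+\int_t^TD_sds]$, which need not lie in $K$. Let $\Lambda(u,a)$ be the objective in (3) plus

$$E\int_0^T\big(h_K(-a_t)+a_t\cdot w_t\big)dt.$$

Then $\inf_a\Lambda(u,a)$ equals that objective if $w$ stays in $K$, and is $-\infty$ otherwise. By (A.3), $\sup_u\Lambda(u,a)$ is the objective in (4).

We finish with the minimax argument of Fan (1953). Fix $b>V_T(K)$. The sets $\{u:\Lambda(u,a)\ge b\}$ are closed, bounded, and convex in a Hilbert space, so they are weakly compact. Their intersection over all $a$ is empty. Hence there are $a_1,\dots,a_m$ with $\min_j\Lambda(u,a_j)<b$ for every $u$. Concavity in $u$ and separation in $\mathbb R^m$ give convex weights $\lambda_j$ with $\sum_j\lambda_j\Lambda(u,a_j)\le b$ for every $u$. Convexity in $a$ then gives $\sup_u\Lambda(u,\sum_j\lambda_ja_j)\le b$. Q.E.D.

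**Proof of Proposition 1:** We start with (ii), which shows that $G$ is finite. Let $p$ be the uniform density on $\Omega$ convolved with a centered Gaussian on $H$ of covariance $\eta\,\mathrm{Id}$. Since $\Omega$ is bounded, $\log p$ has a bounded Hessian. Thus $dx=\frac12\nabla\log p(x)dt+P\,dB$ has a stationary strong solution with density $p$. By (A.4),

$$G(K)\le\tfrac12\int|x|^2p+\tfrac12\int h_K(-\nabla p).$$

The field $-\nabla p$ is the Gaussian convolution of $\nu/|\Omega|$ times surface measure on $\partial\Omega$. Since $h_K$ is sublinear, the last integral is at most $J(\Omega,K)$. Let $\eta\to0$ and replace $\Omega$ by $\lambda\Omega$ to get

$$2G(K)\le\lambda^2I(\Omega)+J(\Omega,K)/\lambda.$$

Minimizing over $\lambda>0$ gives (6).

In (i), the first three properties follow directly from (3). For $\lambda>0$, replace $(B_t,D_t,w_t)$ by $(\lambda B_{t/\lambda^2},\lambda D_{t/\lambda^2},\lambda^3w_{t/\lambda^2})$. This shows that $V_{\lambda^2T}(\lambda^3K)=\lambda^4V_T(K)$, which gives homogeneity. In particular, $G$ vanishes on singletons.

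Averaging plans shows that $V_T$, and hence $G$, is concave under Minkowski combinations. Suppose that $b=G(K)^{3/2}$ and $b'=G(K')^{3/2}$ are positive. Then $G(K/b)=G(K'/b')=1$, so $G((K+K')/(b+b'))\ge1$, which is (5). If $b$ or $b'$ is zero, use monotonicity and translation invariance. Q.E.D.

The next two lemmas connect $G$ with the original economy. In both, $n$ is fixed.

**Lemma 3** *Along a sequence $\varepsilon\to0$, consider nonempty closed classes, and let $S_\varepsilon$ be the supremum of $E\sum_iq^i_0$ over the class. Then $S_\varepsilon=O(\varepsilon^4)$. If, for all small $\varepsilon$, every contract in the class satisfies $Pq_t\in\varepsilon^4K$ for all $t$, then $\limsup S_\varepsilon/\varepsilon^4\le G(K)$.*

**Proof:** Fix $T>1$ and a control $a$ for (4). Apply it to the Brownian motion $\hat B_\tau=B_{\varepsilon^2\tau}/\varepsilon$ and call the resulting state $\hat x$. Let $b_\tau$ be the mean of the coordinates of $\hat B_\tau$. Use Lemma 1 with $\ell=\varepsilon^2T$, $x_0=0$, drift $a_{t/\varepsilon^2}-\kappa\mathbf 1$, and $z_{\varepsilon^2\tau}=\varepsilon^2(b_\tau-\kappa\tau)$. Then

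$$x_{\varepsilon^2\tau}=\varepsilon^2\hat x_\tau+z_{\varepsilon^2\tau}\mathbf 1.$$

We have $q\ge0$, and $\sum_iq^i\le S_\varepsilon$ by Lemma 2. Also $E|b_T|\le\sqrt T$, and $e^{x^i}=1+x^i+O(\varepsilon^4)$ in $L^1$, uniformly on $[0,\ell]$. With (2), this gives

$$\begin{aligned}E\sum_iq^i_0\le{}&\big(1-\varepsilon^2T+\varepsilon^2\sqrt T+O(\varepsilon^4)\big)S_\varepsilon+\varepsilon^2E\left[\hat x_T\cdot q_\ell-\int_0^Ta_\tau\cdot q_{\varepsilon^2\tau}d\tau\right]\\&+\tfrac12\varepsilon^6E\int_0^T|\hat x_\tau|^2d\tau+o(\varepsilon^6).\end{aligned}$$

The error terms are uniform over the class.

For $a=0$, the bracket has expectation at most $\sqrt{nT}\,S_\varepsilon$. Take the supremum over the class and choose $T>\sqrt T+\sqrt{nT}$. This proves $S_\varepsilon=O(\varepsilon^4)$.

If $Pq\in\varepsilon^4K$, the bracket is at most $\varepsilon^4\big(h_K(\hat x_T)+\int_0^Th_K(-a_\tau)d\tau\big)$. Take the supremum, let $\varepsilon\to0$, and minimize over $a$. Theorem 1 gives

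$$(T-\sqrt T)\limsup S_\varepsilon/\varepsilon^4\le V_T(K).$$

Divide by $T$ and let $T\to\infty$. Q.E.D.

**Lemma 4** *Let $K$ be invariant under permutations, $0\le s<G(K)/n$, and $\eta>0$. There is an $s'>s$ such that, for all small $\varepsilon$, some contract keeps $q_t/\varepsilon^4$ within distance $\eta$ of $s'\mathbf 1+K$ at all times.*

**Proof:** *Step 1. We construct a bounded symmetric plan that ends at zero.* Choose $T$ and a plan whose objective exceeds $(T+1)ns+\frac12\max_K|w|^2$. Replace $D$ by $D1_{\{|D|\le N\}}$ and add $\int_0^tD_u1_{\{|D_u|>N\}}du$ to $w_t$. When this integral first has norm $\eta/2$, set $D=0$ and freeze $w$. This is a plan for the closed $\eta/2$-neighborhood $K'$ of $K$ in $H$. As $N\to\infty$, its transfers and terminal value converge in $L^2$ to the original ones. The strict inequality therefore persists for large $N$.

Extend the plan by $D_t=w_T$ on $(T,T+1]$. Since $0\in K$, we now have

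$$w_t=E_t\int_t^{T+1}D_u\,du\in K',\qquad E\int_0^{T+1}\Big(B_t\cdot D_t-\tfrac12|D_t|^2\Big)dt>(T+1)ns.$$

Average the plan over all relabelings of the agents and their shocks. Both properties survive, by convexity of $K'$ and concavity of the objective. After averaging, $ED^i_t=0$, and

$$s'=\frac1{T+1}E\int_0^{T+1}\Big(B^i_tD^i_t-\tfrac12(D^i_t)^2\Big)dt$$

is independent of $i$ and exceeds $s$.

*Step 2. We repeat the plan.* Divide time into blocks of length $\ell=\varepsilon^2(T+1)$. In each block pay $\varepsilon^2D_\tau$ at elapsed time $\varepsilon^2\tau$, where $D$ is computed from the rescaled Brownian increments $\hat B$ of that block. The gain at the start of every block is the constant

$$q^*=\frac{\varepsilon^2}{1-e^{-\ell}}E\int_0^{T+1}e^{\varepsilon^2(\hat B^i_\tau-\kappa\tau)}\varphi(\varepsilon^2D^i_\tau)d\tau=\varepsilon^4\big(s'+o(1)\big).$$

The last equality is a second-order expansion, using that $D$ is bounded and $ED^i_\tau=0$. Inside a block, (1) gives

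$$q^i=e^{-(\ell-\varepsilon^2\tau)}q^*+\varepsilon^4w^i_\tau+O(\varepsilon^6),$$

uniformly over dates and states. Q.E.D.

**Proof of Theorem 2:** *Step 1. Convergence.* Let $s$ be a limit point of $s^0_n(\varepsilon)/\varepsilon^4$, which is bounded by Lemma 3. Along the corresponding sequence, $Pq_t/\varepsilon^4\in n(s+\eta)\Delta_n$ eventually, for each $\eta>0$. Lemma 3 and homogeneity give $ns\le(ns)^{2/3}G(\Delta_n)$, so $s\le g_n$.

Conversely, let $0<s<g_n$ and $K=ns\Delta_n$. Then $G(K)/n>s+2\eta$ for some $\eta>0$, and $s\mathbf 1+K\subset\mathbb R^n_+$. Lemma 4, applied at $s+2\eta$, gives sustainable contracts with $\bar q_0\ge\varepsilon^4s$.

*Step 2. The upper bound.* Use (6) with $\Omega=K=\Delta_n$, for which $I(\Delta_n)=(n-1)/(n(n+1))$.

*Step 3. The lower bounds.* Suppose that a process in $\Delta_n$, on any filtered space, satisfies $dw=-D\,dt+Z\,dB$, with $E\operatorname{tr}Z_t=\alpha>0$ and $E|D_t|^2=\beta$ for all $t$. Running it at speed $\theta^2$ gives a plan with objective $(\theta\alpha-\theta^4\beta/2)T$. By (A.4) and Theorem 1, this is at most $V_T(\Delta_n)$. Maximizing over $\theta$ gives

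$$g_n\ge\frac{27\alpha^4}{128\,n\beta}.\tag{A.5}$$

For $n=2$, identify $\Delta_2$ with $[-1/\sqrt2,1/\sqrt2]$. Let $x$ be a stationary reflected Brownian motion on $[-1,1]$ and set $w=(3x-x^3)/(2\sqrt2)$. The derivative of this cubic vanishes at both barriers, so $w$ has no local-time term. We find $\alpha=1/\sqrt2$ and $\beta=3/8$. Hence $g_2\ge9/128$, which matches Step 2.

For general $n$, let $\xi$ be a stationary Brownian motion on the unit sphere of $\mathbb R^n$:

$$d\xi=(\mathrm{Id}-\xi\xi^\top)dB'-\tfrac12(n-1)\xi\,dt.$$

Put $w_i=\xi_i^2-1/n$, $u_i=|\xi_i|$, and $\sigma_j=\sum_iu_i^j$. Let $O=O(u)$ be an orthogonal matrix, and define a Brownian motion by $dB=O^\top\operatorname{diag}(\operatorname{sign}\xi)\,dB'$, with $\operatorname{sign}0=1$. Itô's formula gives

$$dw=-nw\,dt+2\operatorname{diag}(u)(\mathrm{Id}-uu^\top)O\,dB.$$

Writing $\xi$ as a normalized Gaussian vector, we obtain

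$$\beta=\frac{2n(n-1)}{n+2},\qquad E\sigma_1=nm_n,\qquad E\sigma_3=\frac{2nm_n}{n+1},$$

$$E\sigma_1^2=1+\frac{2(n-1)}\pi,\qquad E\sigma_1\sigma_3=\frac{3+4(n-1)/\pi}{n+2}.$$

The choice $O=\mathrm{Id}$ gives $\alpha=2E(\sigma_1-\sigma_3)$, and (A.5) becomes the lower bound in (7). The values $m_3=1/2$, $m_7=5/16$, $m_8=32/(35\pi)$, and $m_9=35/128$ give four of the inequalities in (8).

For $n=10$ we use a reflection. With $e=\mathbf 1/\sqrt n$, take

$$O=\mathrm{Id}-\frac{(u+e)(u+e)^\top}{1+u\cdot e}.$$

Then $Ou=-e$, and $\frac12\operatorname{tr}Z=\sigma_1-U/U'$, where $U=1+\sqrt n\,\sigma_3$ and $U'=\sqrt n+\sigma_1$. Since $\sigma_3\le1\le\sigma_1$, we have $U\le U'$. With $b=EU'$, it follows that

$$\frac U{U'}=\frac{U(2b-U')}{b^2}+\frac U{U'}\frac{(U'-b)^2}{b^2}\le\frac{U(2b-U')+(U'-b)^2}{b^2}.$$

Using $m_{10}=256/(315\pi)$ and the moments above,

$$E\frac U{U'}\le\frac{EU}b+\frac{\operatorname{Var}U'-\operatorname{Cov}(U,U')}{b^2}<0.4327+0.0023=0.435.$$

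Since $E\sigma_1>2.586$, we get $\alpha>4.3$. With $\beta=15$, (A.5) gives $g_{10}>0.48$. Q.E.D.

**Proof of Proposition 2:** For a pair, divide time into blocks of small length $\ell$. Let $D^1=-D^2$ be $\ell$ times the sign of the increment of $B^1-B^2$ since the start of the block. Then $\varphi(D^i)\ge D^i-\ell^2$. For $t\le1$,

$$E\big[L^1_t\operatorname{sign}(B^1_t-B^2_t)\big]=E\operatorname{sign}(B^1_t-B^2_t+\varepsilon t)$$

is at least a positive constant times $\sqrt t$. Each agent's gain at the start of a block is therefore at least $b\ell^{3/2}-\ell^2$ for some $b>0$. The remainder of a block costs at most $2\ell^2$. All gains are positive for small $\ell$, so $s_2(\varepsilon)>0$.

Suppose that infinitely many sizes are stable. Let $p^*=\sup_ns_n(\varepsilon)$, which is positive and finite. For $0<\eta<p^*$, let $k$ be the smallest stable size with $s_k(\varepsilon)>p^*-\eta$. By Lemma 2, $p\mathbf 1\in W_k$ for some $p>p^*-\eta$. In a stable contract for $n>k$ agents, fewer than $k$ agents have $q^i_t<p$, while $\bar q_t\le p^*$. Therefore

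$$\frac1n\sum_i|q^i_t-p^*|\le2\eta+\frac{2kp^*}n.$$

Insert this in (A.2), using the Cauchy–Schwarz inequality and the facts that $q$ is bounded and $Ec(x)^2<\infty$. Letting $n\to\infty$ and then $\eta\to0$ gives $p^*Ee^x\le E\psi(x)$. As $\alpha,\beta\to\infty$, the right side tends to zero and the left side to $p^*$, a contradiction. Q.E.D.

**Proof of Theorem 3:** We use the following observation. Suppose that $\eta>0$ and that $\bar w_A\ge s_{|A|}+\eta$ whenever $|A|\in\mathcal S$ and $|A|<n$. Then $\varepsilon^4w$ is unblocked for small $\varepsilon$, uniformly in $w$. Indeed, elements of $W_k$ have mean at most $s_k(\varepsilon)$, and $W_k$ is eventually empty if $k\notin\mathcal S$.

*Step 1. Part (i).* Choose $\eta>0$ with $s+3\eta<G(K_n(s))/n$ and apply Lemma 4 at $s+3\eta$. By the observation, the resulting contracts are stable. Their mean gain is at least $\varepsilon^4(s+2\eta)$.

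We prove (ii) by induction over $n\in\mathcal S$, jointly with the following statement.

> $(\mathrm B_n)$ For each $\eta>0$ and all small $\varepsilon$, every unblocked vector $q$ of a group of any size greater than $n$ satisfies $\bar q_A\ge\varepsilon^4(s_n-\eta)$ whenever $|A|=n$.

Statement $(\mathrm B_1)$ holds because $W_1=\{0\}$. Let $n\in\mathcal S$ with $n\ge2$, and assume $(\mathrm B_k)$ for all smaller $k\in\mathcal S$.

*Step 2. Part (ii).* By the induction hypothesis and Lemma 2, stable contracts eventually satisfy $Pq_t/\varepsilon^4\in K_n(s_n+\eta)$, for each $\eta>0$. Thus $s_n\ge\underline s_n$, and Lemma 3 gives

$$ns_n\le G(K_n(s_n+\eta)).\tag{A.6}$$

For $1\le k<n$, define the bounded polytope

$$Q_{n,k}=\{y\in H:\bar y_A\ge-1\text{ whenever }|A|=k\}.$$

If $s_n=s_k$ for some smaller $k\in\mathcal S$, then $K_n(s_n+\eta)\subset\eta Q_{n,k}$, and (A.6) forces $s_n=0$. This contradicts $s_n\ge s_2>0$. Hence $s_n>\underline s_n$.

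Set $f(s)=(G(K_n(s))/n)^{3/2}$. The constraints defining $K_n(s)$ are linear in $(s,y)$, so $f$ is concave by Proposition 1(i). It is therefore continuous at $s_n$, and (A.6) gives $f(s_n)\ge s_n^{3/2}$. By part (i), $f(s)\le s^{3/2}$ for every $s\ge s_n$. Thus $s_n$ solves (9). Since $f(s)-s^{3/2}$ is strictly concave, a larger solution would make it positive between the two, which is impossible.

*Step 3. Statement $(\mathrm B_n)$.* We may take $\eta<s_n-\underline s_n$. Suppose that $q$ is unblocked and that $w=(q_i/\varepsilon^4)_{i\in A}$ has mean below $s_n-\eta$. Put $v=w+\frac\eta2\mathbf 1$ and $p=s_n-\frac\eta4$. Then $\bar v<p-\eta/4$, and $v$ lies in a fixed bounded set because $w\ge0$.

For small $\varepsilon$, the induction hypothesis shows that $v$ meets the condition of the observation with margin $\eta/4$. So does $p\mathbf 1$, and hence so does the segment between them. Lemma 2 gives $\varepsilon^4p\mathbf 1\in W_n$.

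Precede the corresponding contract by a phase of length $\varepsilon$ in which the gains follow the deterministic path

$$\tilde q_t=\varepsilon^4\big(v+(t/\varepsilon)(p\mathbf 1-v)\big).$$

By (1), this path is generated by the transfers

$$D^i_t=\varphi^{-1}\big(\tilde q^i_t-d\tilde q^i_t/dt\big)=-\varepsilon^3(p-v_i)+O(\varepsilon^4).$$

Their sum is at most $-n\eta\varepsilon^3/4+O(\varepsilon^4)<0$, so they are feasible. Thus $\varepsilon^4v\in W_n$, and this vector blocks $q$, a contradiction. None of the thresholds on $\varepsilon$ depends on $q$ or on the size of the larger group.

*Step 4. Part (iii).* For $t>0$ we have $K_n(s_n+t)\supset K_n(s_n)+nt\Delta_n$. By (5) and Step 2,

$$(s_n+t)^{3/2}\ge f(s_n+t)\ge s_n^{3/2}+t\sqrt{g_n}.$$

Letting $t\to0$ gives $\frac32\sqrt{s_n}\ge\sqrt{g_n}$. Q.E.D.

To rule out a size we use the following test. Suppose that $0<ns\le G(K)$ and $J(\Omega,K)\le b(s-c)$, where $b,c>0$. By (6), $s>c$ and $n^3s^3\le\frac{27}{32}I(\Omega)b^2(s-c)^2$. Since

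$$s^3-\tfrac{27}4c(s-c)^2=(s-3c)^2\big(s-\tfrac34c\big),$$

we conclude that

$$8c\le b^2I(\Omega)/n^3,\quad\text{with equality only if }s=3c.\tag{A.7}$$

Appendix B shows that

$$I(Q_{n,k})=\frac n{n+1}\big[(n-1)(1+r^2)-r\big],\qquad r=\frac k{n-k}.\tag{A.8}$$

**Lemma 5** *Fix $k$ and $p>0$. Along a sequence $\varepsilon\to0$, let $\mathcal C_n$ be a closed class of contracts for each $n>k$. Suppose that, for every $\eta>0$ and all small $\varepsilon$, all these contracts satisfy $\bar q_{t,A}\ge\varepsilon^4(p-\eta)$ for all $t$ whenever $|A|=k$.*

*(i) If $8p>F(n)\big(1+r^2-r/(n-1)\big)$, then $\mathcal C_n$ is eventually empty.*

*(ii) If $8p>1$, there is an $n_1$ such that, for all small $\varepsilon$, $\mathcal C_n$ is empty for every $n\ge n_1$.*

**Proof:** (i) Otherwise, pass to a subsequence along which $\mathcal C_n$ is nonempty and $\sup E\bar q_0/\varepsilon^4$ converges to some $s\ge p$. Eventually $Pq_t/\varepsilon^4\in(s-p+2\eta)Q_{n,k}$, so Lemma 3 gives $ns\le G((s-p)Q_{n,k})$. Apply (A.7) with $\Omega=Q_{n,k}$, $b=n-1$, and $c=p$. By (A.8), the result contradicts the hypothesis.

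(ii) Use (A.2) with $\beta=\kappa$ and $z=Ex$. Then $0\le c(x)\le\kappa+\alpha$. Fewer than $k$ agents have gains below $\varepsilon^4(p-\eta)$, and no gain is negative. If $\mathcal C_n$ is nonempty, it follows that

$$(p-\eta)\Big(Ee^x-\frac{k(\kappa+\alpha)}n\Big)\le\frac{e^zE\psi(x-z)}{\varepsilon^4}.$$

As $\varepsilon\to0$, we have $Ee^x\to1$, and by (2) the right side tends to $(1+\alpha^{-2})/8$. Neither quantity depends on $n$. Taking $\eta$ small, $\alpha$ large, and then $n_1$ large gives a contradiction for all $n\ge n_1$. Q.E.D.

Expanding shows that $F(n)\le n/(n+4)$. The threshold in Lemma 5(i) is therefore at most

$$1+\frac{\max\{nr^2-4,\,0\}}{n+4}.\tag{A.9}$$

For fixed $k$, this expression is nonincreasing in $n>k$.

**Proof of Theorem 4:** Part (i) is immediate. If the theorem were false, it would fail along a sequence $\varepsilon\to0$. Pass to a subsequence as in Section 3.1. It suffices to show that (ii)–(iv) hold eventually along it. By $(\mathrm B_k)$, Lemma 5 applies to the stable contracts with $p=s_k$, for each $k\in\mathcal S$.

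*Part (ii).* For $n=5$ and $k=2$, the threshold in Lemma 5(i) is $368/675<9/16=8s_2$. So $5\notin\mathcal S$. The sizes 3, 4, and 6 require the individual and pair constraints together, and are excluded in Appendix B.

*Part (iii).* Suppose that $7,8,9\notin\mathcal S$. Then only individuals and pairs constrain a group of ten, and $K_{10}(3s_2)\supset20s_2\Delta_{10}$. Since $g_{10}>0.48>243/512=27s_2/4$,

$$G(K_{10}(3s_2))^3\ge(20s_2)^2\cdot10g_{10}>(30s_2)^3.$$

Theorem 3(i) gives $10\in\mathcal S$.

*Part (iv).* Take $k\in\mathcal S\cap\{7,8,9,10\}$. Theorem 3(iii) and (8) give the first row below.

| $k$ | 7 | 8 | 9 | 10 |
|---|---|---|---|---|
| $8s_k$ exceeds | 1.31 | 1.42 | 1.52 | 1.70 |
| (A.9) at $n=20$ is below | 1.08 | 1.21 | 1.40 | 1.67 |

Lemma 5(ii) excludes all $n\ge n_1$ simultaneously. Lemma 5(i) excludes each of the finitely many sizes with $20\le n<n_1$. Q.E.D.

**Proof of Theorem 5:** For $n\le2$, every sustainable contract is strongly stable. Strongly stable contracts are stable, so Theorem 4 excludes $3\le n\le6$.

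For $n\ge7$, consider deviations by triples. The constructions in Lemma 2(ii) and in Step 3 of the proof of Theorem 3 apply to sustainable contracts for three agents. Only the individual constraints need to be respected, and by Theorem 2 the limiting gain is $g_3$. Hence the strongly stable contracts satisfy the hypothesis of Lemma 5 with $k=3$ and $p=g_3$.

By (8), $8g_3>1$. For $n\ge7$ we have $nr^2=9n/(n-3)^2\le63/16<4$, so (A.9) equals one. The two parts of Lemma 5 exclude all $n\ge7$ for small $\varepsilon$. Q.E.D.

## B Additional Proofs for Section 3.2

This appendix proves (A.8) and excludes the sizes 3, 4, and 6. In Steps 2–4 we suppose that $n\in\mathcal S$ and write $s=s_n$. Then $s>s_2$ and $ns=G(K_n(s))$ by Theorem 3.

**Step 1. Formula (A.8).** The gauge $\|y\|$ of $Q_{n,k}$ is minus the mean of the $k$ smallest coordinates of $y$. Give $y\in H$ the density proportional to $e^{-\|y\|}$. Radial integration in dimension $n-1$ shows that

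$$E|y|^2=n(n+1)I(Q_{n,k}).$$

Order the coordinates and put $z_i=(y_{(i)}-y_{(k)})/n$. Then

$$\|y\|=\sum_{i>k}z_i-\frac1r\sum_{i<k}z_i.$$

Up to order, $z$ therefore consists of a zero, $n-k$ standard exponentials, and $k-1$ standard exponentials multiplied by $-r$, all independent. The sum of their variances is $M=n(1-r+r^2)-r^2$, and the sum of their means is $N=n(1-r)+r$. Hence

$$\frac{E|y|^2}{n^2}=E|Pz|^2=2M-\frac{M+N^2}n=(n-1)(1+r^2)-r.$$

**Step 2. Size 3.** On $K_3(s)$ we have $-s\le y_i\le2(s-s_2)$. Take the regular hexagon $\Omega=\{x\in H:|x_i|\le1\text{ for all }i\}$. Then $I(\Omega)=5/6$ and $J(\Omega,K_3(s))\le3s-2s_2$. With $b=3$ and $c=2s_2/3$, (A.7) reads $3/8\le5/18$, which is false.

**Step 3. Size 4.** We have $K_4(s)\subset(s-s_2)Q_{4,2}$. With $\Omega=Q_{4,2}$, $b=3$, and $c=s_2$, both sides of (A.7) equal $9/16$. Hence $s=3s_2$.

In the orthonormal coordinates $z_j=y_1+y_{j+1}$, $j=1,2,3$, the pair constraints define the cube $|z_j|\le R\equiv4s_2$. The individual constraints $y_i\ge-3s_2$ remove four disjoint corner simplices with legs of length $3R/2$. The mean of $z_j^2/R^2$ on each removed simplex is $19/40$, which exceeds its mean $1/3$ on the cube. Thus $I(K_4(s))<R^2$. Applying (6) with $\Omega=K_4(s)$ gives

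$$G(K_4(s))^3<\tfrac{27}{32}\cdot9\cdot16s_2^2=(12s_2)^3=(4s)^3,$$

a contradiction.

**Step 4. Size 6.** For $m=5,6$, let

$$R_m=\Big\{v\in\mathbb R^m:\sum_iv_i=1,\ \ v_i+v_j\ge0\text{ for }i\ne j\Big\}.$$

This is a translate of $Q_{m,2}/m$. Normalize the volume of the unit simplex to one. The set $R_m$ consists of that simplex and $m$ pyramids $\{v_i<0\}$, each of volume $1/(m-2)$. So $|R_5|=8/3$ and $|R_6|=5/2$. By (A.8), the mean of $|v|^2$ on $R_5$ is $10/27$, and $\int_{R_6}|Pv|^2=115/336$.

Remove from $R_6$ the following twelve disjoint pyramids.

- The six sets $\{v_i<-1/8\}$. On the slice $v_i=-(1-t)/4$, with $0<t<1/2$, the other coordinates equal $(1-t)/4$ plus $t$ times a point of the unit simplex. The volume element is $\frac54t^4dt$, and the mean of $|Pv|^2$ is $(5-6t+5t^2)/24$. Together these sets have volume $3/64$ and second moment $95/14336$.
- The six sets $\{v_i>3/4\}$. On the slice $v_i=1-t$, with $0<t<1/4$, the other coordinates range over $tR_5$. The volume element is $\frac{40}3t^4dt$, and the mean of $|Pv|^2$ is $\frac56-2t+\frac{37}{27}t^2$. Together these sets have volume $1/64$ and second moment $1445/193536$.

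Let $\Omega$ be the image under $P$ of what remains. Then $|\Omega|=39/16$, and

$$I(\Omega)=\frac{16}{39}\left(\frac{115}{336}-\frac{95}{14336}-\frac{1445}{193536}\right)<0.1347.$$

These cuts do not change the boundary integral of $h_{PR_6}(\nu)$, which equals $5|R_6|$. To see this, fix a removed pyramid. On the normals of its lateral faces and of the new face, the support function is the inner product with the apex. The claim follows because the outward normal integrates to zero over the boundary of the pyramid.

Put $\lambda=6(s-s_2)$. The pair and individual constraints give

$$K_6(s)\subset\lambda P\{v\in R_6:v_i\ge-s_2/\lambda\text{ for all }i\}.$$

On each face $v_i=-1/8$ of $\Omega$, we may therefore replace the supporting level $v_i=-1/4$ by $v_i=-s_2/\lambda$. The six pyramids over these faces have height $1/8$ in the coordinate $v_i$ and total volume $3/64$. Base times height equals five times volume, so

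$$J(\Omega,K_6(s))\le\frac{5\lambda}{39/16}\left[\frac52-\frac3{64}\cdot8\Big(\frac14-\frac{s_2}\lambda\Big)\right]=\frac{385}{13}\Big(s-\frac{75}{77}s_2\Big).$$

In (A.7) the left side is now $\frac9{16}\cdot\frac{75}{77}>0.5478$. The right side is less than $0.1347\,(385/13)^2/216<0.5470$. This contradiction completes the proof of Theorem 4. Q.E.D.
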